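\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ntr}{\overline{\mathrm{tr}}\,}
\begin{document}

\title{Exactly when a finite classical dichotomy can be mapped to every
model which is less informative for quantum decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a pair of distributions on a finite set, and pairs of normal states
on matrix algebras over a von Neumann algebra $\M$. We show that the former
can be sent by a trace preserving positive map to each of the latter which is
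less informative in all quantum decision problems, if and only if its
likelihood ratio takes at most three values or $\M$ is injective. The same
threshold appears in finite dimensions. With four or more values, and only
then, there is for every $k$ a pair of density matrices which is less
informative in all decision problems of dimension at most $k$, but whose
distance from the images of the classical pair is bounded below by a positive
constant independent of $k$.
\end{abstract}

The theory of comparison of statistical models rests on the randomization
criterion of Blackwell and Le Cam \cite{Torgersen}: a model which is at least
as good as another in every decision problem can be transformed into it. For
quantum models, this depends on which decisions are allowed. Classical
decisions define an ordering $\geq^{c}$, and decisions with values in a
quantum system define a stronger ordering $\geq^{q}$
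\cite{Buscemi}\cite{Jencova}\cite{Matsumoto:10}. Matsumoto
\cite{Matsumoto:14} found a pair of distributions on three points which is more
informative than a pair of qubit states in the sense of $\geq^{c}$, although no
trace preserving positive map takes the one to the other. With $\geq^{q}$ this
cannot happen for density operators, since $\geq^{q}$ is then equivalent to the
existence of a channel \cite{Matsumoto:10}.

The proof of this equivalence takes the whole system of the second model as
the decision space. So it leaves two questions open. One is whether the
criterion holds for general quantum models, that is, families of normal states
on von Neumann algebras \cite{GutaJencova}. The other is whether, for density
matrices, decision spaces of bounded dimension suffice for an approximate
transformation. Below we answer both when the first model is a pair of
distributions on a finite set.

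Let $p=(p_{0},p_{1})$ be such a pair, and let $r(p)$ be the number of values
in $[0,\infty]$ taken by $p_{1}(x)/p_{0}(x)$ on the points with
$p_{0}(x)+p_{1}(x)>0$. A \emph{dichotomy} on a von Neumann algebra $\M$ is a
pair $\sigma=(\sigma_{0},\sigma_{1})$ of normal states. A trace preserving
positive map from the classical system is a family of normal states
$\tau_{x}$ on $\M$. Define
\[
\delta(p,\sigma):=\inf_{\{\tau_{x}\}}\max_{\theta}
\Bigl\Vert\sum_{x}p_{\theta}(x)\tau_{x}-\sigma_{\theta}\Bigr\Vert_{1},
\]
and write $p\to\sigma$ if some family has error zero. A decision rule for
$\sigma$ is a normal unital completely positive (UCP) map
$\Lambda:B(\Hs_{D})\to\M$. We write
\[
p\geq^{q}\sigma
\]
if, for every Hilbert space $\Hs_{D}$, all bounded self-adjoint loss operators
$L_{0},L_{1}$ on it, and every rule $\Lambda$, there are density operators
$\rho_{x}$ on $\Hs_{D}$ with
\begin{equation}
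\sum_{x}p_{\theta}(x)\,\tr\rho_{x}L_{\theta}\leq
\sigma_{\theta}(\Lambda(L_{\theta})),\quad\theta=0,1.\label{order}
\end{equation}
If this is required only for $\dim\Hs_{D}\leq k$, we write
$p\geq_{k}^{q}\sigma$. Recall that $\M\subset B(\Hs)$ is \emph{injective} if
there is a UCP projection of $B(\Hs)$ onto $\M$. The algebra of $N\times N$
matrices over $\M$ is denoted by $M_{N}(\M)$, and $M_{N}:=M_{N}(\mathbb{C})$.

\begin{theorem}
\label{main}Let $p$ be a pair of distributions on a finite set, and let $\M$
be a von Neumann algebra. The following are equivalent.

(i) For every $N$ and every dichotomy $\sigma$ on $M_{N}(\M)$,
$p\geq^{q}\sigma$ implies $p\to\sigma$.

(ii) $r(p)\leq3$, or $\M$ is injective.
\end{theorem}

\begin{theorem}
\label{finite}Let $p$ be a pair of distributions on a finite set. Let
$\Delta_{k}(p)$ be the supremum of $\delta(p,\sigma)$ over all pairs $\sigma$
of density matrices, of arbitrary finite size, with $p\geq_{k}^{q}\sigma$. Then
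\[
\lim_{k\to\infty}\Delta_{k}(p)=0\quad\text{if and only if}\quad r(p)\leq3.
\]
\end{theorem}

Thus, with one more sample point than in \cite{Matsumoto:14}, even the
totality of quantum decision problems fails to produce a positive map on a
general von Neumann algebra. Also, any single $p$ with $r(p)\geq4$ suffices to
characterize injectivity. Our examples are obtained by separation, and we do not
estimate the limit in Theorem \ref{finite} when it is positive.

Comparison of models on operator algebras was studied in \cite{KLL}, and
criteria in terms of conditional min-entropy were proved for injective
semifinite algebras in \cite{GGPP}. That injectivity suffices in Theorem
\ref{main} is a standard consequence of semidiscreteness. The closest results
to the converse that we know are characterizations of injectivity and of the
weak expectation property by decomposition of maps \cite{Haagerup} and by
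Riesz interpolation \cite{Kavruk}. They range over arbitrary tuples of
operators, while here only two states are available and the classical model is
fixed in advance.

We first restate the problem. Points with equal likelihood ratio may be
merged, and null points deleted. So let $x=1,\dots,r$ with $r=r(p)$, and put
\[
m_{x}:=\frac{p_{0}(x)+p_{1}(x)}{2},\quad
t_{x}:=\frac{p_{1}(x)-p_{0}(x)}{p_{1}(x)+p_{0}(x)},\quad
\mu:=\frac{\sigma_{0}+\sigma_{1}}{2},\quad
\nu:=\frac{\sigma_{1}-\sigma_{0}}{2},
\]
where $-1\leq t_{1}<\dots<t_{r}\leq1$. Then $p\to\sigma$ means that there are
positive normal functionals $\omega_{x}$ with
\begin{equation}
\sum_{x}\omega_{x}=\mu,\quad\sum_{x}t_{x}\omega_{x}=\nu,\quad
\omega_{x}(1)=m_{x}.\label{split}
\end{equation}
A \emph{witness} $(A,B,g)$ consists of self-adjoint elements $A,B$ and real
numbers $g_{x}$ such that $A+t_{x}B\leq g_{x}$ for all $x$. The following
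duality is known for matrices \cite{Matsumoto:conv}, and we recall its proof.

\begin{lemma}
\label{dual}Let $m_{x}\geq0$, and let $\mu,\nu$ be Hermitian normal
functionals. Then (\ref{split}) has a solution if and only if every witness
satisfies
\begin{equation}
\mu(A)+\nu(B)\leq\sum_{x}m_{x}g_{x}.\label{wit}
\end{equation}
\end{lemma}

\begin{proof}
Let the $\omega_{x}$ run over all positive functionals of mass $m_{x}$, normal
or not. The pairs $(\sum\omega_{x},\sum t_{x}\omega_{x})$ form a weak* compact
convex set, whose support function is
$\sum_{x}m_{x}\max\mathrm{spec}(A+t_{x}B)$. Hence $(\mu,\nu)$ is in this set
if and only if (\ref{wit}) holds. In that case $0\leq\omega_{x}\leq\mu$, so
$\omega_{x}$ is normal.
\end{proof}

Say that $(A,B,g)$ \emph{factors through} $M_{j}$ if $A=\Lambda(\hat{A})$ and
$B=\Lambda(\hat{B})$, where $(\hat{A},\hat{B},g)$ is a witness in $M_{j}$ and
$\Lambda$ is UCP. Put $L_{0}=(\hat{B}-\hat{A})/2$ and
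$L_{1}=-(\hat{A}+\hat{B})/2$ in (\ref{order}), and sum over $\theta$. We see
that $p\geq_{j}^{q}\sigma$ implies (\ref{wit}) for all witnesses which factor
through $M_{j}$.

For three points, these are essentially all the witnesses. The reduction to
two projections in the next proof is familiar from joint measurability
\cite{WPF}.

\begin{lemma}
\label{three}Let $r\leq3$, $\varepsilon>0$, and let $(A,B,g)$ be a witness in
a von Neumann algebra $\N$. There is a witness $(A',B',g+\varepsilon)$ which
factors through a matrix algebra and satisfies
$\Vert A'-A\Vert+\Vert B'-B\Vert\leq\varepsilon$.
\end{lemma}

\begin{proof}
Adding points $t_{x}$ with large $g_{x}$, we may assume $r=3$. Write
$t_{2}=st_{1}+(1-s)t_{3}$ with $0<s<1$. Replace $g_{2}$ by
$\min\{g_{2},sg_{1}+(1-s)g_{3}\}$, and then increase $g_{1}$ and $g_{3}$ by
$\varepsilon$. We still have a witness, and now
$c:=sg_{1}+(1-s)g_{3}-g_{2}>0$. It suffices to approximate $(A,B)$ keeping
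this new $g$. With $Z_{x}:=g_{x}-A-t_{x}B\geq0$,
\[
S:=sZ_{1}+(1-s)Z_{3}=Z_{2}+c\geq c.
\]
So $E:=sS^{-1/2}Z_{1}S^{-1/2}$ and $F:=cS^{-1}$ lie between $0$ and $1$, and
are upper left corners of two projections in $M_{2}(\N)$. A unital C*-algebra
generated by two projections is nuclear, being a quotient of the group
C*-algebra of the infinite dihedral group. Hence there are matrices
$0\leq\hat{E},\hat{F}\leq1$ and a UCP map $\Psi$ into $\N$ such that
$\Psi(\hat{E})$ and $\Psi(\hat{F})$ are arbitrarily close in norm to $E$ and
$F$. We may take $\hat{F}$ invertible. Put
\[
\hat{S}:=c\hat{F}^{-1},\quad
s\hat{Z}_{1}:=\hat{S}^{1/2}\hat{E}\hat{S}^{1/2},\quad
(1-s)\hat{Z}_{3}:=\hat{S}^{1/2}(1-\hat{E})\hat{S}^{1/2},
\]
and define $\hat{A},\hat{B}$ by $\hat{A}+t_{x}\hat{B}=g_{x}-\hat{Z}_{x}$ for
$x=1,3$. This gives a witness, since
$g_{2}-\hat{A}-t_{2}\hat{B}=\hat{S}-c\geq0$. The completely positive (CP) map
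\[
\Lambda_{0}(y):=c^{-1}S^{1/2}\Psi(\hat{F}^{1/2}y\hat{F}^{1/2})S^{1/2}
\]
sends $1,\hat{Z}_{1},\hat{Z}_{3}$ arbitrarily close to $1,Z_{1},Z_{3}$.
Conjugating it by $\Lambda_{0}(1)^{-1/2}$, we obtain the required UCP map.
\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) in Theorem \ref{main}]
We use only that $p\geq_{j}^{q}\sigma$ for all finite $j$. If $r\leq3$, apply
Lemmas \ref{three} and \ref{dual}. If $\M$ is injective, so is $M_{N}(\M)$.
An injective algebra is semidiscrete: its identity map is a pointwise weak*
limit of maps $\Lambda\circ\Phi$, where $\Phi$ is UCP into a matrix algebra
and $\Lambda$ is UCP from it \cite{Connes}\cite{BrownOzawa}. Since $\Phi$
preserves witnesses, every witness is a weak* limit of ones which factor
through matrices. Again Lemma \ref{dual} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite} for $r\leq3$]
Note that $\Delta_{k}(p)$ decreases in $k$. Suppose
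$p\geq_{k}^{q}\sigma^{(k)}$ and $\delta(p,\sigma^{(k)})>c>0$ for all $k$,
where $\sigma^{(k)}$ is on $M_{D_{k}}$. By separation, there are witnesses
$(A_{k},B_{k},g^{(k)})$ with $\Vert A_{k}\Vert,\Vert B_{k}\Vert\leq1$ and
$|g_{x}^{(k)}|\leq2$ which violate (\ref{wit}) by $c$. Passing to a
subsequence and slightly increasing $g^{(k)}$, we may assume that
$g^{(k)}=g$, with violation at least $c/2$. Apply Lemma \ref{three} with
$\varepsilon=c/8$ to the witness $(\oplus A_{k},\oplus B_{k},g)$ in
$\prod_{k}M_{D_{k}}$. We obtain, for every $k$ in the subsequence, a witness
which violates (\ref{wit}) and factors through $M_{j}$, with $j$ independent
of $k$. This is impossible for $k\geq j$.
\end{proof}

From here on, $r\geq4$. We show first that one witness which does not factor
approximately through matrices gives a counterexample for the prescribed $p$.
Then we construct witnesses which encode two arbitrary operators, so rigidly
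that factoring them amounts to factoring the algebra they generate.

Fix $g_{x}:=\sqrt{1+t_{x}^{2}}$ for $x=1,\dots,4$. A triple $T=(A,B,C)$ of
self-adjoint elements is \emph{admissible} if
\[
C\geq0,\qquad A+t_{x}B\leq g_{x}C\quad(x=1,\dots,4).
\]
Maps act on triples entrywise. Let $\Cone_{k}(\N)$ be the convex cone of
finite sums of triples $\Lambda(\hat{T})$, where $\hat{T}$ is admissible in
$M_{k}$ and $\Lambda:M_{k}\to\N$ is CP. These cones increase with $k$, and
$\Cone_{\infty}(\N)$ denotes their union.

\begin{lemma}
\label{model}Let $k\in\{1,2,\dots,\infty\}$ and $R\geq1$. Let $T$ be an
admissible triple in $\N$, and let
$\ell(A,B,C)=\eta(C)-\alpha(A)-\beta(B)$ with Hermitian normal functionals
$\alpha,\beta,\eta$. Suppose that these functionals and the entries of $T$
have norm at most $R$, and that
\[
\ell\geq0\text{ on }\Cone_{k}(\N),\qquad\ell(T)\leq-1/R.
\]
Then there is a dichotomy $\sigma$ on $\N\oplus M_{2}\oplus\mathbb{C}$ with
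$p\geq_{j}^{q}\sigma$ for all finite $j\leq k$ and
$\delta(p,\sigma)\geq\delta_{0}$, where $\delta_{0}>0$ depends only on $p$ and
$R$.
\end{lemma}

\begin{proof}
Write $T=(A,B,C)$. Add $1/(2R^{2})$ to $C$, then replace $T$ by
$C^{-1/2}TC^{-1/2}$ and $\ell$ by $\ell(C^{1/2}\cdot C^{1/2})$. The cone
$\Cone_{k}(\N)$ is invariant under such conjugations. So, replacing $R$ by a
larger number depending only on $R$, we may assume $C=1$. Unless stated
otherwise, sums in this proof are over $x=1,\dots,4$.

Since $\sqrt{1+t^{2}}$ is strictly convex, there is a unique
$w^{0}\in\mathbb{R}^{4}$ with $w_{4}^{0}=0$ and
\[
\sum w_{x}^{0}=\alpha(1),\quad\sum t_{x}w_{x}^{0}=\beta(1),\quad
\sum g_{x}w_{x}^{0}=\eta(1)+\frac{1}{2R}.
\]
Let $s_{1},s_{2},s_{3}$ be the Pauli matrices, and $\pi_{x}$ the pure state
on $M_{2}$ with $\pi_{x}(s_{3}+t_{x}s_{1})=g_{x}$. For a small
$\varepsilon>0$ to be chosen, put $m_{x}':=m_{x}-\varepsilon w_{x}^{0}\geq
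m_{x}/2$, and
\begin{align*}
\mu&:=\varepsilon\alpha\ \oplus\ \sum m_{x}'\pi_{x}\ \oplus\ \sum_{x>4}m_{x},\\
\nu&:=\varepsilon\beta\ \oplus\ \sum t_{x}m_{x}'\pi_{x}\ \oplus\
\sum_{x>4}t_{x}m_{x}.
\end{align*}
For $y\geq0$ the triples $(-y,\mp y,0)$ are in $\Cone_{1}(\N)$, so
$\alpha\pm\beta\geq0$. Also $\mu(1)=1$ and $\nu(1)=0$. Hence
$\sigma_{0}:=\mu-\nu$ and $\sigma_{1}:=\mu+\nu$ are normal states.

Let $\Lambda=\Lambda_{1}\oplus\Lambda_{2}\oplus\Lambda_{3}$ be a UCP map on
$M_{j}$, $j\leq k$. The quintuples
$(\hat{C},(g_{x}\hat{C}-\hat{A}-t_{x}\hat{B})_{x\leq4})$ of Hermitian matrices
form a subspace containing a strictly positive element, and
$\ell\circ\Lambda_{1}$ is a positive functional on it. By Krein's extension
theorem, there are positive functionals $\omega_{0},\dots,\omega_{4}$ on
$M_{j}$ with
\[
\alpha\circ\Lambda_{1}=\sum\omega_{x},\quad
\beta\circ\Lambda_{1}=\sum t_{x}\omega_{x},\quad
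\eta\circ\Lambda_{1}=\omega_{0}+\sum g_{x}\omega_{x}.
\]
Thus $v_{x}:=w_{x}^{0}-\omega_{x}(1)$ satisfies
\begin{equation}
\sum v_{x}=\sum t_{x}v_{x}=0,\quad\sum g_{x}v_{x}\geq\frac{1}{2R},\quad
|v_{x}|\leq R',\label{v}
\end{equation}
where $R'$ depends only on $p$ and $R$.

The vector $v$ depends on $\Lambda$, and the role of the qubit is to absorb
it. We claim that, for $\varepsilon$ small in terms of $p$ and $R$, the qubit
part of $(\mu,\nu)$ has a decomposition (\ref{split}) into four functionals
$\omega_{x}'$ of masses $m_{x}'+\varepsilon v_{x}\geq0$, for every $v$ with
(\ref{v}). By Lemma \ref{dual} and the equalities in (\ref{v}), it suffices
that
\begin{equation}
\sum m_{x}\pi_{x}(Z_{x})+\varepsilon\sum v_{x}\tr Z_{x}\geq0\label{qubit}
\end{equation}
for all positive $2\times2$ matrices of the form $Z_{x}=g_{x}'-A'-t_{x}B'$
with scalars $g_{x}'$. We may assume $\sum\tr Z_{x}=1$, so that $(Z,v)$ ranges
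over a compact set. The first sum in (\ref{qubit}) is nonnegative. If it
vanishes, then $Z_{x}=a_{x}(g_{x}-s_{3}-t_{x}s_{1})$ with $a_{x}\geq0$.
Comparing the coefficients of $s_{3}$ and $s_{1}$, both $a_{x}$ and
$t_{x}a_{x}$ are affine in $t_{x}$, so $a_{x}$ is a positive constant. Then
the second sum is strictly positive by (\ref{v}). Hence the first sum is
bounded away from zero on the compact set where the second is nonpositive,
and (\ref{qubit}) holds for small $\varepsilon$.

Now take $\varepsilon\omega_{x}+\omega_{x}'\circ\Lambda_{2}$ for $x\leq4$, and
$m_{x}\Lambda_{3}$ for $x>4$. These functionals have masses $m_{x}$ and solve
(\ref{split}) for $\sigma\circ\Lambda$. Therefore $p\to\sigma\circ\Lambda$
for every $\Lambda$, and $p\geq_{j}^{q}\sigma$.

It remains to bound $\delta(p,\sigma)$. Put $g_{x}:=g_{4}+R(t_{x}-t_{4})$ for
$x>4$, and
\[
\tilde{A}:=A\oplus s_{3}\oplus(g_{4}-Rt_{4}),\qquad
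\tilde{B}:=B\oplus s_{1}\oplus R.
\]
Since $\Vert\tilde{B}\Vert\leq R$ and the slope of $\sqrt{1+t^{2}}$ is less
than $1$, $(\tilde{A},\tilde{B},g)$ is a witness for all $r$ points. Moreover,
\[
\mu(\tilde{A})+\nu(\tilde{B})-\sum_{x=1}^{r}m_{x}g_{x}
=\varepsilon\Bigl(\alpha(A)+\beta(B)-\eta(1)-\frac{1}{2R}\Bigr)
\geq\frac{\varepsilon}{2R}.
\]
The left side is at most
$(\Vert\tilde{A}\Vert+\Vert\tilde{B}\Vert)\,\delta(p,\sigma)$, which gives the
bound.
\end{proof}

To construct the triples, we change coordinates from $(A,B,C)$ to $(C,X,Y)$,
where $X:=g_{2}C-A-t_{2}B$ and $Y:=g_{3}C-A-t_{3}B$. Write $t_{2}$ as a convex
combination of $t_{1},t_{3}$, and $t_{3}$ as one of $t_{2},t_{4}$. Then
admissibility becomes
\begin{equation}
C,X,Y\geq0,\qquad\kappa_{-}X-c_{-}C\leq Y\leq\kappa_{+}X+c_{+}C.\label{pent}
\end{equation}
Here
\[
\kappa_{-}=\frac{t_{4}-t_{3}}{t_{4}-t_{2}}\in(0,1),\qquad
\kappa_{+}=\frac{t_{3}-t_{1}}{t_{2}-t_{1}}>1,
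\]
and the constants $c_{\pm}$ are positive by strict convexity. Call an
admissible triple \emph{normalized} if $C+X=1$. Its entries are then bounded
by a constant depending only on $p$.

On the interval $(\kappa_{-},\kappa_{+})$, define
\[
f_{\pm}(\lambda):=\frac{\kappa_{\pm}\lambda}{c_{\pm}|\lambda-\kappa_{\pm}|},
\qquad d:=f_{+}-f_{-}.
\]
The function $d$ tends to $+\infty$ at $\kappa_{+}$ and to $-\infty$ at
$\kappa_{-}$. Fix nondegenerate compact subintervals $I_{1},I_{2}$ with $d>0$
on $I_{1}$ and $d<0$ on $I_{2}$. Let $\lambda_{1},\lambda_{2}$ be self-adjoint
operators on $\Hs$ with spectra in $I_{1},I_{2}$, not necessarily commuting.
Put
\[
z:=\sum_{j=1}^{2}\frac{f_{+}}{|d|}(\lambda_{j})
=\sum_{j=1}^{2}\frac{f_{-}}{|d|}(\lambda_{j}),\qquad
u_{j}:=|d(\lambda_{j})|^{-1/2}z^{-1/2}.
\]
The two sums agree, their difference being $1-1$. Thus
\begin{equation}
\sum_{j}u_{j}^{\dagger}f_{\pm}(\lambda_{j})u_{j}=1.\label{u}
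\end{equation}
Define $T(\lambda_{1},\lambda_{2})=(C,X,Y)$ on $\Hs^{3}$ by the following
quadratic forms in $\zeta=(\zeta_{0},\zeta_{1},\zeta_{2})$:
\begin{gather*}
\langle\zeta,C\zeta\rangle=\Vert\zeta_{0}\Vert^{2},\qquad
\langle\zeta,X\zeta\rangle=\Vert\zeta_{1}\Vert^{2}+\Vert\zeta_{2}\Vert^{2},\\
\langle\zeta,Y\zeta\rangle=\sum_{j=1}^{2}
\Vert\lambda_{j}^{1/2}(\zeta_{j}-u_{j}\zeta_{0})\Vert^{2}.
\end{gather*}
The second part of the next lemma is a unique extension property, in the sense
of Arveson's theory of boundary representations \cite{Arveson}.

\begin{lemma}
\label{rigid}(a) $T=T(\lambda_{1},\lambda_{2})$ is a normalized admissible
triple, and its entries generate the C*-algebra
$M_{3}(C^{\ast}(1,\lambda_{1},\lambda_{2}))$.

(b) Let $\hat{T}$ be a normalized admissible triple in a unital C*-algebra,
and $\Psi$ a UCP map into $B(\Hs^{3})$ with $\Psi(\hat{T})=T$. Then $\Psi$ is
a *-homomorphism on the C*-algebra generated by the entries of $\hat{T}$.
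\end{lemma}

\begin{proof}
(a) We use the identity
\[
\lambda|a-b|^{2}-\kappa|a|^{2}
=(\lambda-\kappa)\Bigl|a-\frac{\lambda}{\lambda-\kappa}b\Bigr|^{2}
-\frac{\kappa\lambda}{\lambda-\kappa}|b|^{2},
\]
which also holds for vectors $a,b$ and a self-adjoint $\lambda$, each term
being read as a quadratic form. Together with (\ref{u}), it shows that the
quadratic forms of $\kappa_{+}X+c_{+}C-Y$ and $Y-\kappa_{-}X+c_{-}C$ are
\begin{equation}
\sum_{j}\Bigl\Vert|\lambda_{j}-\kappa|^{1/2}
\Bigl(\zeta_{j}-\frac{\lambda_{j}}{\lambda_{j}-\kappa}u_{j}\zeta_{0}\Bigr)
\Bigr\Vert^{2}\label{square}
\end{equation}
with $\kappa=\kappa_{+}$ and $\kappa=\kappa_{-}$, respectively. So
(\ref{pent}) holds, and $C+X=1$ is clear.

Let $e_{ij}$ be the matrix units. The algebra generated by $T$ contains
$C=e_{00}\otimes1$ and $XYX=0\oplus\lambda_{1}\oplus\lambda_{2}$. The three
summands have disjoint spectra, so it contains $e_{jj}\otimes f(\lambda_{j})$
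for all continuous $f$. It then contains the block
$-e_{j0}\otimes\lambda_{j}u_{j}$ of $Y$, hence successively
$e_{j0}\otimes z^{-1/2}$, $e_{00}\otimes z^{-1}$, $e_{00}\otimes z^{1/2}$ and
$e_{j0}\otimes1$. This proves (a).

(b) Let $\Psi=V^{\dagger}\pi(\cdot)V$ be a Stinespring representation, and put
$D_{C}:=\pi(\hat{C})V-VC$, and similarly $D_{X}$ and $D_{Y}$. If
$\hat{Z}\geq0$, then $\pi(\hat{Z})V$ vanishes on the kernel of
$\Psi(\hat{Z})$. Thus $D_{C}$ vanishes on $\ker C$, and $D_{X}$ on $\ker X$.
Since $D_{C}+D_{X}=0$ and these kernels span $\Hs^{3}$, we have
$D_{C}=D_{X}=0$. The other three positive elements in (\ref{pent}), together
with (\ref{square}), now show that $D_{Y}$ vanishes on the vectors
\[
K_{\kappa}\xi:=\Bigl(\xi,\ \frac{\lambda_{1}}{\lambda_{1}-\kappa}u_{1}\xi,\
\frac{\lambda_{2}}{\lambda_{2}-\kappa}u_{2}\xi\Bigr),\qquad
\xi\in\Hs,\quad\kappa\in\{0,\kappa_{-},\kappa_{+}\}.
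\]
These span $\Hs^{3}$. Indeed,
\[
K_{\kappa_{\pm}}\xi-K_{0}\xi=\mp c_{\pm}\bigl(0,\
\lambda_{1}^{-1}f_{\pm}(\lambda_{1})u_{1}\xi,\
\lambda_{2}^{-1}f_{\pm}(\lambda_{2})u_{2}\xi\bigr).
\]
Removing the common factor $z^{-1/2}$ on the right and invertible functions of
$\lambda_{j}$ on the left, it remains to see that
\[
\left[\begin{array}{cc}q(\lambda_{1})&1\\q(\lambda_{2})&1\end{array}\right],
\qquad q:=f_{+}/f_{-},
\]
is invertible. This holds because $q>1$ on $I_{1}$ and $q<1$ on $I_{2}$, so
that $q(\lambda_{1})-q(\lambda_{2})$ is positive and invertible. Therefore
$D_{Y}=0$ as well. So $V$ intertwines the entries of $T$ with those of
$\pi(\hat{T})$, and (b) follows.
\end{proof}

To apply this lemma, we need to normalize the elements of the cones.

\begin{lemma}
\label{normal}Let $k$ be finite. Each $(C',X',Y')\in\Cone_{k}(\N)$ equals
$S^{1/2}\Lambda(\hat{T})S^{1/2}$, where $S=C'+X'$, $\hat{T}$ is a normalized
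admissible triple in a finite direct sum of copies of $M_{k}$, and $\Lambda$
is a UCP map into $\N$.
\end{lemma}

\begin{proof}
The given triple is the image of one admissible triple in such a direct sum
under a CP map. Let $\hat{S}$ be the sum of the first two entries of the
latter. By (\ref{pent}), all three entries are dominated by a multiple of
$\hat{S}$. So it has the form $\hat{S}^{1/2}\hat{T}\hat{S}^{1/2}$ with
$\hat{T}$ normalized, where we put $\hat{T}=(1,0,0)$ on $\ker\hat{S}$. Absorb
$\hat{S}^{1/2}$ into the map, which then sends $1$ to $S$. Any such CP map
into a von Neumann algebra can be written as $S^{1/2}\Lambda(\cdot)S^{1/2}$
with $\Lambda$ UCP.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii) in Theorem \ref{main}]
Suppose (i) and $r\geq4$, and let $\M\subset B(\Hs)$. We first show that every
admissible triple in $\N=M_{N}(\M)$ is in the strong closure of
$\Cone_{\infty}(\N)$. Otherwise, some triple is separated from this cone by a
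normal functional. Lemma \ref{model} then gives a dichotomy $\sigma$ on
$\N\oplus M_{2}\oplus\mathbb{C}$ with $\delta(p,\sigma)>0$ and
$p\geq_{j}^{q}\sigma$ for all finite $j$. For any decision rule $\Lambda$, the
dichotomy $\sigma\circ\Lambda$ has the latter property too, and it is defined
on the injective algebra $B(\Hs_{D})$. By the proof of (ii)$\Rightarrow$(i),
$p\to\sigma\circ\Lambda$. Hence $p\geq^{q}\sigma$. Finally,
$\N\oplus M_{2}\oplus\mathbb{C}$ is a block diagonal subalgebra of
$M_{N+3}(\M)$, and there is a normal UCP projection onto it: keep the diagonal
blocks, and apply a normal state of $\M$ to the entries of the last two.
Composing $\sigma$ with this projection preserves both $p\geq^{q}\sigma$ and
$\delta(p,\sigma)>0$. This contradicts (i).

Now let $\mathcal{F}=\{a_{1},\dots,a_{n}\}$ be a set of self-adjoint elements
of $\M$. A scalar diagonal matrix with distinct real entries and the matrix
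\[
\sum_{i=1}^{n}\bigl((e_{0i}+e_{i0})\otimes1+e_{ii}\otimes a_{i}\bigr)
\]
generate $M_{n+1}(C^{\ast}(1,\mathcal{F}))$ as a unital C*-algebra. Rescale
them affinely to get $\lambda_{1},\lambda_{2}$ with spectra in $I_{1},I_{2}$.
By Lemma \ref{rigid}(a), $T=T(\lambda_{1},\lambda_{2})$ generates
$M_{N}(C^{\ast}(1,\mathcal{F}))$, where $N=3n+3$.

By the first step and Lemma \ref{normal}, $T$ is the strong limit of a net
$S_{i}^{1/2}\Lambda_{i}(\hat{T}_{i})S_{i}^{1/2}$, with $\hat{T}_{i}$
normalized in a finite dimensional algebra $\B_{i}$. Here $S_{i}\to1$
strongly, and $\Vert(S_{i}^{1/2}-1)\xi\Vert\leq\Vert(S_{i}-1)\xi\Vert$. Since
the $\Lambda_{i}(\hat{T}_{i})$ are bounded, they converge weakly to $T$. Let
$\B\subset\prod_{i}\B_{i}$ be the C*-algebra generated by the entries of
$\hat{T}=(\hat{T}_{i})$. As $\B_{i}$ is finite dimensional,
\[
b\otimes y\mapsto\Lambda_{i}(b_{i})(1_{N}\otimes y),\qquad
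b\in\B,\ y\in\M',
\]
defines a UCP map on $\B\otimes_{\min}\M'$. Let $\Phi$ be a pointwise weak
cluster point of these maps. By Lemma \ref{rigid}(b), $\Phi$ restricts to a
*-homomorphism of $\B\otimes1$ onto $M_{N}(C^{\ast}(1,\mathcal{F}))$.

We conclude by an argument of Lance (see \cite{BrownOzawa}). By Arveson's
theorem \cite{Arveson}, $\Phi$ extends to a UCP map from
$\B\otimes_{\min}B(\Hs)$ to $B(\Hs^{N})$. Since $\B\otimes1$ is in its
multiplicative domain, the image of $1\otimes B(\Hs)$ commutes with
$M_{N}(C^{\ast}(1,\mathcal{F}))$, and so lies in $1_{N}\otimes\mathcal{F}'$.
Thus there is a UCP map from $B(\Hs)$ to $\mathcal{F}'$ which fixes $\M'$. As
$\mathcal{F}$ increases, a cluster point of these maps is a UCP projection
onto $\M'$. So $\M'$ is injective, and this is equivalent to injectivity of
$\M$ \cite{Connes}.
\end{proof}

If $\M$ is not injective and is generated by two self-adjoint elements, as is
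the von Neumann algebra of the free group $F_{2}$, we may take
$\lambda_{1},\lambda_{2}$ in $\M$ itself. The proof then gives a
counterexample on $M_{6}(\M)$.

\medskip
\begin{proof}[Proof of Theorem \ref{finite} for $r\geq4$]
For each $k$, there are unitary matrices $U_{1}^{(k)},U_{2}^{(k)}$, of some
size $D_{k}$, such that
\begin{equation}
\Bigl\Vert\sum_{j=1}^{2}\Bigl(W_{j}\otimes\overline{U_{j}^{(k)}}
+\bigl(W_{j}\otimes\overline{U_{j}^{(k)}}\bigr)^{\dagger}\Bigr)\Bigr\Vert
\leq3.5\label{gap}
\end{equation}
for all unitaries $W_{1},W_{2}\in M_{k}$. Indeed, by \cite{HT}, $F_{2}$ has a
sequence of finite dimensional unitary representations in which the norm of
each element of the group algebra tends to its norm in the regular
representation. This embeds the reduced C*-algebra into
$\prod M_{D}/\bigoplus M_{D}$, so the upper limit of the norms is the reduced
norm also for coefficients in $M_{k}$. By Fell's absorption principle and
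Kesten's formula, the reduced norm of the sum in (\ref{gap}) is
$2\sqrt{3}<3.5$. The bound is uniform in $(W_{1},W_{2})$ by compactness.

Let $h_{j}$ be an affine map of $I_{j}$ onto $[-\pi,\pi]$, and write
$U_{j}^{(k)}=\exp(ih_{j}(\lambda_{j}^{(k)}))$ with the spectrum of
$\lambda_{j}^{(k)}$ in $I_{j}$. Let $\gamma_{k}$ be the distance from
$T_{k}:=T(\lambda_{1}^{(k)},\lambda_{2}^{(k)})$ to $\Cone_{k}(M_{3D_{k}})$, in
the Euclidean norm given by $\Vert y\Vert_{2}^{2}=\ntr y^{\dagger}y$, where
$\ntr$ is the normalized trace. We claim that $\liminf\gamma_{k}>0$.

Suppose $\gamma_{k}\to0$ along a subsequence, and write approximating triples
as $S_{k}^{1/2}\Lambda_{k}(\hat{T}_{k})S_{k}^{1/2}$ by Lemma \ref{normal}.
Here $\hat{T}_{k}$ is in a direct sum $\B_{k}$ of copies of $M_{k}$. We have
$\Vert S_{k}^{1/2}-1\Vert_{2}\to0$. Hence the entries of
$\Lambda_{k}(\hat{T}_{k})-T_{k}$ tend to zero in normalized trace norm, and,
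being bounded, in $\Vert\cdot\Vert_{2}$. Let $\N$ be a tracial ultraproduct of
the $M_{D_{k}}$ along this subsequence, and $\lambda_{j},U_{j}\in\N$ the
classes of our sequences. The $\Lambda_{k}$ induce a UCP map
$\Psi:\prod\B_{k}\to M_{3}(\N)$ which sends $(\hat{T}_{k})$ to
$T(\lambda_{1},\lambda_{2})$.

By Lemma \ref{rigid}, $\Psi$ restricts to a unital *-homomorphism whose range
contains $1_{3}\otimes h_{j}(\lambda_{j})$. Exponentiating self-adjoint
preimages, we find unitaries $W_{j}^{(k)}\in\B_{k}$ such that $\Psi$ sends
$(W_{j}^{(k)})$ to $1_{3}\otimes U_{j}$. Along the ultrafilter, therefore,
\[
\ntr\Lambda_{k}(W_{j}^{(k)})\,(1_{3}\otimes U_{j}^{(k)})^{\dagger}\to1,
\qquad j=1,2.
\]
But $b\otimes y\mapsto\ntr\Lambda_{k}(b)(1_{3}\otimes y^{T})$ is a state on
$\B_{k}\otimes M_{D_{k}}$, and its value on the sum in (\ref{gap}), with
$W_{j}=W_{j}^{(k)}$, tends to $4$. This contradicts (\ref{gap}), applied in
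each summand of $\B_{k}$. The claim follows.

So there is $\gamma>0$ such that, for all large $k$, a functional $\ell$ of
Euclidean norm one is nonnegative on $\Cone_{k}(M_{3D_{k}})$ and satisfies
$\ell(T_{k})\leq-\gamma$. Since $\Vert y\Vert_{2}\leq\Vert y\Vert$, the
assumptions of Lemma \ref{model} hold with $R$ independent of $k$. We obtain a
pair $\sigma$ of density matrices of size $3D_{k}+3$ with
$p\geq_{k}^{q}\sigma$ and $\delta(p,\sigma)\geq\delta_{0}$. As $\Delta_{k}(p)$
is decreasing, $\Delta_{k}(p)\geq\delta_{0}>0$ for all $k$.
\end{proof}

\end{document}
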